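# Oblique Rays Complete Low-Tubal-Rank Volumes at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scanner such as an Optical Coherence Tomography (OCT) device reads all the voxels along a ray at once. This paper studies how many rays are needed to complete an $n\times n\times n$ volume of tubal rank $r$ and frequency-averaged incoherence $\mu\ge2$. Suppose that parallel rays with lateral slopes $1/n\le\alpha\le\beta\le1$ are acquired independently. Tensor nuclear norm minimisation then recovers any fixed such volume exactly, with high probability, from $O(\alpha^{-1}\mu rn\log n)$ rays on average. In the worst case, this order (capped at $n^2$) is necessary for every estimator when $\beta$ is bounded below. For all directions it is necessary, up to a factor $\log^2n$, for recovery that tolerates polynomially small noise. Vertical scanning can require order $n^2$ rays at tubal rank one, even adaptively. The upper bound follows from a theorem for arbitrary overlapping scan paths, proved by a multiscale dual certificate. An oracle inequality for noisy bounded volumes is also given.

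**Keywords:** tensor completion; tubal SVD; oblique masks; dependent sampling

## 1. Introduction

### 1.1. Motivations and Contributions

Assoweh, Chrétien and Tamadazte [1] use the tubal SVD to reconstruct OCT volumes from measurements along rays. Their experiments compare vertical and oblique masks and find little difference. Their analysis, however, draws a position independently in each frontal slice, so it covers neither mask. How many rays are needed, and does their direction matter?

The difficulty is dependence: one random decision reveals up to $n$ voxels. We show that this costs nothing in the sampling rate if the ray crosses both families of vertical slices transversally. The contributions are:

- an exact recovery theorem with a single logarithm for independently acquired paths, in terms of how often a path meets a slice (Theorem 1);
- lower bounds for all estimators, which give the order of the sampling threshold for parallel beams bounded away from the vertical, and the threshold for stable recovery up to $\log^2n$ for all slopes in $[0,1]^2$ (Theorem 2);
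- a worst-case separation of order $n\log n$ against $n^2$ between oblique and vertical rays, at bounded rank and incoherence (Theorem 2);
- an oracle inequality for ray masks, for bounded volumes in Gaussian noise (Theorem 3).

### 1.2. Background on Tensor Completion

#### 1.2.1. Matrix Completion

For independently sampled entries, Candès and Tao [2] proved a lower bound of order $\mu rn\log n$. Our lower bounds develop their missed-row argument. Using the golfing scheme of Gross [3], Chen [4] obtained the upper bound $\mu rn\log^2n$, which was extended to leverage-dependent probabilities in [5]. Ding and Chen [6] reached $\mu rn\log n\log(2\mu r)$.

The optimal order was obtained recently by Hariri [7], through trace moments, and by Yan et al. [8], through U-statistics. Both treat entries sampled individually. Proposition 1 below attains the same order when whole matchings of entries are revealed together. Its proof uses a different construction, although [8] also trades batch length against strength of concentration.

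#### 1.2.2. Tensor Completion

In the algebra of Kilmer and Martin [9], Zhang and Aeron [10] and Lu et al. [11] study independent voxels. The former state a bound with one logarithm. The latter report errors in its proof and give a bound with two. Reference [10] also treats vertical tubes, which reduce to one matrix problem per frequency and require incoherence of each Fourier slice.

Oblique rays couple the frequencies and make the voxels dependent, so neither analysis applies. I know of no earlier guarantee for them. For sparse vectors, acquisition by blocks was studied by Bigot, Boyer and Weiss [12].

### 1.3. Plan of the Paper

Sections 2 and 3 fix the notation and the model. Section 4 contains the theorems, and Section 5 interprets them for OCT masks. Concentration estimates are proved in Appendix A.

## 2. Background on Tensors, t-SVD

### 2.1. Basic Notations

Tensor indices start at zero, and $c,C,C'$ denote positive absolute constants. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$th row of a matrix $X$ is $X_i$. The operator $P_R$ sets the entries outside $R$ to zero.

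For $A\in\mathbb R^{n_1\times n_2\times n_3}$, the Fourier slices are
$$\widehat A^{(k)}=\sum_tA(:,:,t)e^{-2\pi\mathrm ikt/n_3}.$$
The block-circulant matrix $\bar A$ has entries
$$\bar A_{(i,s),(j,s')}=A(i,j,s-s'\bmod n_3).$$
The unitary Fourier transform in $s$ and $s'$ makes $\bar A$ block diagonal, with blocks $\widehat A^{(k)}$.

### 2.2. The Nuclear Norm

We use the tensor nuclear norm of [10,11],
$$\|A\|_{\rm TNN}=\frac1{n_3}\sum_k\|\widehat A^{(k)}\|_*=\frac1{n_3}\|\bar A\|_*.$$

**Remark 1.** The penalty of [1] sums the Euclidean norms of the singular tubes, and it is not convex. For $n_3=2$, the tensors with Fourier slices $(\mathrm{diag}(1,0),\mathrm{diag}(1,0))$ and $(\mathrm{diag}(1,0),\mathrm{diag}(0,1))$ have penalty $1$. Their midpoint has penalty $(1+\sqrt5)/\sqrt8>1$. No theorem of [1] is used below.

### 2.3. Rank and Incoherence

The tubal rank is $\operatorname{rank}(A)=\max_k\operatorname{rank}\widehat A^{(k)}$. Let $P^{(k)}$ and $Q^{(k)}$ be the orthogonal projectors onto the column and row spaces of $\widehat A^{(k)}$. The leverage scores are
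$$\ell_i(A)=\frac1{n_3}\sum_kP^{(k)}_{ii},\qquad \ell'_j(A)=\frac1{n_3}\sum_kQ^{(k)}_{jj}.$$

**Definition 1.** The class $\mathcal T(r,\mu)$ consists of the $n\times n\times n$ tensors of tubal rank at most $r$ whose leverage scores are all at most $\mu r/n$.

The standard tensor incoherence condition of [10] implies this bound on the scores.

## 3. Measurement Model and the Estimator

### 3.1. The Observation Model

Let $\mathcal R$ be a finite family of sets of voxels, called *paths*. Paths may bend and overlap. Each $R\in\mathcal R$ is acquired independently with probability $p_R$, and $\Omega$ is the union of the acquired paths. We observe $\Omega$ and $P_\Omega Y$, where $Y$ is a possibly noisy version of a fixed tensor $A_0$.

**Definition 2.** The family has *width* at most $\kappa$ if each path has at most $\kappa$ voxels in each slice $(i,:,:)$ and in each slice $(:,j,:)$. The *coverage* of a voxel is $\pi_{ijt}=\sum_{R\ni(i,j,t)}p_R$.

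**Definition 3.** For $\alpha,\beta\in[0,1]$, the *parallel beam* in the cube $\{0,\dots,n-1\}^3$ consists of the nonempty rays
$$R_{x,y}=\{(i,j,t):\ i-\lfloor\alpha t\rfloor=x,\ \ j-\lfloor\beta t\rfloor=y\},$$
each acquired with probability $p$. Put
$$\theta=\max\{1/n,\min(\alpha,\beta)\},\qquad \Theta=\max\{1/n,\alpha,\beta\}.$$

These rays partition the cube and do not wrap around it. There are between $n^2$ and $4n^2$ of them, and their width is at most $2/\theta$. Vertical scanning is the case $\alpha=\beta=0$.

### 3.2. The Estimator

When $\|P_\Omega(Y-A_0)\|_F\le\eta$, we use
$$A_\eta\in\arg\min\{\|A\|_{\rm TNN}:\ \|P_\Omega(A-Y)\|_F\le\eta\}.\tag{1}$$
For random noise and a parallel beam we use, in the manner of [1,13],
$$A^\lambda=\arg\min_A\ \|A\|_F^2-\tfrac2p\langle P_\Omega Y,A\rangle+\lambda\|A\|_{\rm TNN}.\tag{2}$$

## 4. Main Results

### 4.1. Recovery from Arbitrary Paths

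**Theorem 1.** *Let $N=(n_1+n_2)n_3$. Fix $A_0$ and numbers $\nu_i\ge\max\{\ell_i(A_0),1/N\}$ and $\nu'_j\ge\max\{\ell'_j(A_0),1/N\}$. Suppose that the paths have width at most $\kappa$ and that, at every voxel,*
$$\pi_{ijt}\ge C\kappa(\nu_i+\nu'_j)\log N.$$
*Then, with probability at least $1-N^{-3}$, every $A$ with $\|A\|_{\rm TNN}\le\|A_0\|_{\rm TNN}$ satisfies*
$$\|A-A_0\|_F\le10N\|P_\Omega(A-A_0)\|_F.$$
*In particular, $\|A_\eta-A_0\|_F\le20N\eta$, and noiseless recovery is exact.*

We deduce this from its matrix case.

**Proposition 1.** *Let $M=U\Sigma V^\top$ be a compact SVD of a real $N_1\times N_2$ matrix, and let $N=N_1+N_2$. Let $\nu_i\ge\max\{\|U_i\|^2,1/N\}$ and $\nu'_j\ge\max\{\|V_j\|^2,1/N\}$. Acquire sets $R$ of entries independently with probabilities $p_R$, where each set has at most $\kappa$ entries in any row or column. Suppose that*
$$\pi_{ij}:=\sum_{R\ni(i,j)}p_R\ge C\kappa(\nu_i+\nu'_j)\log N\quad\text{for all }i,j.$$
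*Then, with probability at least $1-N^{-3}$, every $\Delta$ with $\|M+\Delta\|_*\le\|M\|_*$ satisfies $\|\Delta\|_F\le10N\|P_\Omega\Delta\|_F$.*

For example, an $n\times n$ matrix of rank $r$ and incoherence $\mu$ is recovered from $O(\mu r\log n)$ random cyclic diagonals.

**Proof of Theorem 1.** Take $M=\bar A_0$. By the block diagonalisation, its row $(i,s)$ has leverage score $\ell_i(A_0)$ and its column $(j,s')$ has score $\ell'_j(A_0)$. Replace each path $R$ by
$$\{((i,s),(j,s')):(i,j,s-s'\bmod n_3)\in R\}.$$
This set has at most $\kappa$ entries in each row and column, and coverage is preserved. Apply Proposition 1 to $\Delta=\bar A-\bar A_0$. ∎

### 4.2. Preliminary Remarks

We now prepare the proof of Proposition 1, assuming $M\ne0$.

#### 4.2.1. The Tangent Space

For a pair $x=(X,X')$ of matrices with the shapes of $U$ and $V$, put
$$\Phi x=XV^\top+UX'^\top,\qquad \|x\|_F=\|X\|_F+\|X'\|_F.$$
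Thus $\|\Phi x\|_F\le\|x\|_F$. The range $T$ of $\Phi$ is the tangent space at $M$. Its orthogonal projector is $P_T=\Phi\Psi$, where
$$\Psi\xi=\big(\xi V,\ (I-VV^\top)\xi^\top U\big).$$
Adapting the weighted row norms of [4,5], define the *size*
$$|X|=\max\Big\{\|X\|,\ \max_i\|X_i\|/\sqrt{\nu_i}\Big\}.$$
Define $|X'|$ likewise with $\nu'_j$, and let $|x|=\max\{|X|,|X'|\}$. This is a norm on pairs.

#### 4.2.2. One Batch of Paths

Let $K\ge0$ be the least integer with $L:=2^K\ge\log N$, and put $H=10L\le20\log N$. Let $B$ be a large absolute constant. Taking $C=20B$ gives
$$\pi_{ij}\ge BH\kappa(\nu_i+\nu'_j).\tag{3}$$

For *rounds* $s=0,\dots,H-1$, let $\delta_{R,s}$ be independent Bernoulli variables of mean $p_R/H$. The probability that $\delta_{R,s}=1$ for some $s$ is at most $p_R$. By coupling, we may assume that $R$ is acquired whenever this happens.

For a nonempty set $J$ of rounds, put
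$$\mathcal S_JZ=\frac H{|J|}\sum_{s\in J}\sum_R\delta_{R,s}P_R(Z/\pi),$$
with entrywise division. This matrix is supported on $\Omega$ and has mean $Z$.

**Lemma 1.** *Fix a pair $x$ with $|x|\le\tau$. Put $\xi=\Phi x-\mathcal S_J\Phi x$, $a=B|J|$ and $c_0=1/4608$. Then:*

1. *$\mathbb P(\|\xi\|>v\tau)\le N\exp(-av^2/(8+v))$ for $v>0$.*
2. *$\mathbb E\|\Psi\xi\|_F\le2a^{-1/2}\|x\|_F$.*
3. *For each $u\ge1/16$ there is a pair $y(u)$, determined by $\xi$, such that $|y(u)|\le u\tau$ always and*
$$\mathbb E\|\Psi\xi-y(u)\|_F\le6a^{-1/2}e^{-c_0au/4}\|x\|_F.$$

The proof is in Appendix A. Parts 2 and 3 contain no dimensional factor, so they are useful even for a single round.

### 4.3. The Multiscale Certificate

Ordinary golfing needs about $\log N$ batches, each long enough to control every row. We run batches of all dyadic lengths on the same rounds. Most of each residual goes to a shorter batch, while its rare large parts go to longer ones.

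**Lemma 2.** *With probability at least $1-\frac34N^{-3}$, there is a matrix $W$ supported on $\Omega$ with*
$$\|UV^\top-P_TW\|_F\le\frac1{8\sqrt N},\qquad\|P_{T^\perp}W\|\le\frac14.$$

**Proof.** *Step 1: construction.* For $0\le k\le K$, an interval of *level* $k$ is a set of integers $J=[t,t+2^k)$ with $t\ge0$ divisible by $2^k$. It is *active* if it lies in $[0,H)$. Put $\tau_k=8^{k-K}$.

Each active interval $J$ has an input $x_J$, the sum of the pairs sent to it. Initially we send $(U,0)$ to $[0,L)$. We process active intervals in order of their starting times. Step 2 shows inductively that $|x_J|\le\tau_k$ at level $k$.

To process $J$, put $\xi_J=\Phi x_J-\mathcal S_J\Phi x_J$ and $k^-=\max\{k-1,0\}$. Apply Lemma 1 with $\tau=\tau_k$, and set $y_l=y(2^{l-k}/8)$ for $k^-\le l\le K$. Split $\Psi\xi_J$ into the pieces
$$z_{k^-}=y_{k^-},\qquad z_l=y_l-y_{l-1}\quad(k^-<l\le K),\qquad z_\infty=\Psi\xi_J-y_K.$$
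Send $z_l$ to the first interval of level $l$ that starts at or after $t+2^k$. Call a piece *discarded* if its recipient is not active. The piece $z_\infty$ is always discarded.

The input $x_J$ depends only on rounds before $J$. Lemma 1 therefore applies conditionally on those rounds. No independence between overlapping intervals will be needed.

Define $W=\sum_J\mathcal S_J\Phi x_J$, summing over active intervals. Since $P_T\mathcal S_J\Phi x_J=\Phi(x_J-\Psi\xi_J)$, every piece that is not discarded cancels. If $z$ is the sum of the discarded pieces, then
$$UV^\top-P_TW=\Phi z,\qquad P_{T^\perp}W=-\sum_JP_{T^\perp}\xi_J.\tag{4}$$

*Step 2: sizes.* The initial input has size at most $1=\tau_K$. A piece sent from level $l+1$ to level $l$ has size at most $\tau_{l+1}/16=\tau_l/2$. A piece sent from level $k\le l$ to level $l$ has size at most
$$2\cdot2^{l-k}\tau_k/8=\tfrac14\,4^{k-l}\tau_l.$$
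An interval of level $l$ receives at most one piece from level $l+1$ and at most $2^{l-k}$ pieces from each level $k\le l$. Its input therefore has size at most
$$\tau_l\Big(\frac12+\frac14\sum_{k\le l}2^{k-l}\Big)\le\tau_l.$$

*Step 3: the tangent error.* Take $B\ge640/c_0$. Conditionally on the rounds before $J$, Lemma 1 gives
$$\mathbb E\|\Psi\xi_J-y_l\|_F\le6B^{-1/2}e^{-20\cdot2^l}\|x_J\|_F.$$
Give $J=[t,t+2^k)$ the weight $w(J)=\exp(t+2^{k+1})$. Give each piece the weight of its recipient, and give $z_\infty$ the weight $e^H$. Every discarded piece then has weight at least $e^H$.

A recipient of level $k-1$ starts at $t+2^k$, so its weight is $w(J)$. A recipient of level $l\ge k$ starts no later than $t+2^l$. When $k=l=0$, its weight is $e\,w(J)$. Together with part 2 of Lemma 1, this gives the following upper bounds.

| Piece | Conditional mean norm, in units of $B^{-1/2}\Vert x_J\Vert_F$ | Weight, in units of $w(J)$ |
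|---|---|---|
| $z_{k^-}$ | $8$ | $e$ |
| $z_l$ with $l>k^-$ | $12e^{-10\cdot2^l}$ | $e^{3\cdot2^l}$ |
| $z_\infty$ | $6e^{-H}$ | $e^H$ |

Since $8e+12\sum_{l\ge0}e^{-7\cdot2^l}+6<28\le\sqrt B/2$, the expected weighted sum of the norms of these pieces is at most $\frac12w(J)\,\mathbb E\|x_J\|_F$.

Put $S=\sum_Jw(J)\,\mathbb E\|x_J\|_F$, which is finite. Summing over $J$ and using the triangle inequality gives
$$S+e^H\,\mathbb E\|z\|_F\le e^{2L}\|U\|_F+S/2.$$
Hence $\mathbb E\|z\|_F\le e^{-8L}\sqrt N\le N^{-15/2}$. By (4) and Markov's inequality, the first assertion fails with probability at most $8N^{-7}\le\frac12N^{-3}$.

*Step 4: the normal component.* At level $k$, apply part 1 of Lemma 1 with $v=2^{K-k}/80$. Then $av=BL/80$ and $v/(8+v)\ge1/641$. There are $10\cdot2^{K-k}$ active intervals of level $k$, and at most $20L$ in all. Outside an event of probability $20LN\exp(-BL/51280)$,
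$$\sum_J\|\xi_J\|\le\sum_{k=0}^K10\cdot2^{K-k}\cdot\frac{2^{K-k}}{80}\cdot8^{k-K}\le\frac14.$$
For large $B$ that probability is at most $\frac14N^{-3}$. The second assertion follows from (4). ∎

**Proof of Proposition 1.** Lemma A2 shows that, with probability at least $1-\frac14N^{-3}$,
$$\|Z\|_F\le2\sqrt N\,\|P_\Omega Z\|_F\quad\text{for all }Z\in T.\tag{5}$$
Assume (5) and the conclusion of Lemma 2. Since $\|W\|\le11/8$ and $\operatorname{rank}W\le N/2$, we have $\|W\|_F\le\sqrt N$.

Write $\Delta=\Delta_T+\Delta_\perp$ along $T\oplus T^\perp$, and let $\epsilon=\|P_\Omega\Delta\|_F$. By (5),
$$\|\Delta_T\|_F\le2\sqrt N(\epsilon+\|\Delta_\perp\|_*).\tag{6}$$
The subgradient inequality for the nuclear norm gives
$$\begin{aligned}0&\ge\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*\\
&=\langle W,\Delta\rangle+\langle UV^\top-P_TW,\Delta_T\rangle-\langle P_{T^\perp}W,\Delta_\perp\rangle+\|\Delta_\perp\|_*\\
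&\ge-(\sqrt N+\tfrac14)\epsilon+\tfrac12\|\Delta_\perp\|_*.\end{aligned}$$
Thus $\|\Delta_\perp\|_*\le\frac52\sqrt N\epsilon$, and (6) gives $\|\Delta\|_F\le10N\epsilon$. ∎

### 4.4. The Role of the Beam Direction

**Theorem 2.** *Let $n\ge144$, $r\ge1$ and $2\le\mu\le n/r$. Consider a parallel beam and put*
$$p_*=\frac{\mu r}{\theta n}.$$

**(a)** *If $p\ge Cp_*\log n$, then for each $A_0\in\mathcal T(r,\mu)$, with probability at least $1-n^{-6}$, estimator (1) satisfies $\|A_\eta-A_0\|_F\le40n^2\eta$.*

**(b)** *If $p\le c\min\{1,\Theta p_*\log n\}$, then for every estimator there is an $A_0\in\mathcal T(r,\mu)$ that it recovers from noiseless data with probability at most $\exp(-n^{1/4}/8)$.*

**(c)** *If $p\le c\min\{1,p_*\}/\log n$, then for every estimator $\widetilde A$ there are a nonzero $A_0\in\mathcal T(r,\mu)$ and a deterministic $Y$ with*
$$\|Y-A_0\|_F\le n^{-10}\|A_0\|_F,\qquad\mathbb E\|\widetilde A-A_0\|_F^2\ge\tfrac12\|A_0\|_F^2.$$

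**(d)** *Consider any procedure that reads at most $n^2/4$ noiseless vertical rays, possibly adaptively. Over tensors in $\mathcal T(1,2)$ with entries in $[-1,1]$, its worst-case success probability is at most $2^{-n^2/4}$ and its worst-case mean squared error per voxel is at least $1/8$.*

**Proof.** Put $\nu=\mu r/n\le1$. Part (a) is Theorem 1 with $N=2n^2$, $\kappa=2/\theta$ and $\nu_i=\nu'_j=\nu$.

For (b) and (c), raising a slope below $1/n$ to $1/n$ does not change the rays. By symmetry we may thus assume $1/n\le\alpha\le\beta\le1$. Then $p_*=\nu/\alpha$ and $\Theta=\beta$.

*A family of tensors.* Let $f:\mathbb Z_n\to\mathbb R$ have Fourier support in a nonempty set $F$, and put $m=\lceil|F|/(n\nu)\rceil$. Then $m\le2/\nu\le n/r$. Choose disjoint sets $I'_1,\dots,I'_r$ of $m$ consecutive column indices. Partition the row indices into sets $I_1,\dots,I_r$, each of size at least $\lfloor n/r\rfloor\ge1/\nu$.

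Put $s_{ij}=\lceil j/\beta\rceil-\lceil3i/\beta\rceil$. For $\varepsilon\in\{\pm1\}^n$, define
$$A^f_\varepsilon(i,j,t)=\varepsilon_if(t-s_{ij})\quad\text{for }(i,j)\in\bigcup_bI_b\times I'_b,$$
with zeros elsewhere. Every nonzero Fourier slice consists of $r$ disjoint rank-one blocks with entries of constant modulus. The row scores are therefore at most $1/|I_b|\le\nu$, and the column scores are at most $|F|/(nm)\le\nu$. Hence $A^f_\varepsilon\in\mathcal T(r,\mu)$.

*Counting rays.* For $i\in I_b$ and an integer $w\ge0$, let
$$E_i(w)=\{(i,j,t):\ j\in I'_b,\ \ t\equiv s_{ij}+u\pmod n,\ \ 0\le u\le w\}.$$
We claim that $E_i(w)$ meets at most
$$Q=6(\beta w+4)(\alpha m/\beta+1)\tag{7}$$
rays. We may assume $w\le n$. Put $D=m/\beta$ and write $t=s_{ij}+u-qn\in[0,n)$. The integer $q$ takes at most $D/n+3$ values. The second label of the ray through $(i,j,t)$ satisfies
$$y=j-\lfloor\beta t\rfloor\in3i+\beta qn-\beta u+(-1,2).\tag{8}$$
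For each $q$, this leaves at most $\beta w+4$ values of $y$.

Given $y$, the condition $j\in I'_b$ confines $t$ to an interval of length $\min(n,D)$. This leaves at most $\alpha\min(n,D)+2$ values of the first label $x$. Since $\alpha\ge1/n$,
$$(D/n+3)(\alpha\min(n,D)+2)\le6(\alpha D+1),$$
which proves (7).

*Part (b).* Take $f=\mathbf 1_{\{0\}}$ and $F=\mathbb Z_n$. The sign $\varepsilon_i$ affects only $E_i(0)$. By (7), this set meets at most $Q\le24(1/(\beta p_*)+2)$ rays. For small $c$, it is entirely unobserved with probability at least $(1-p)^Q\ge e^{-2pQ}\ge n^{-1/4}$.

At least $\sqrt n/4$ of the sets $E_i(0)$ meet pairwise disjoint families of rays:

- If $\beta\ge n^{-1/2}$, take $0\le i<\lfloor\beta n/3\rfloor$. By (8), different rows have different labels $y$.
- If $\beta<n^{-1/2}$, take the multiples of $\lceil\sqrt n\rceil$. Since $x\in(i-\sqrt n,i]$, different rows have different labels $x$.

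These sets are missed independently. Choose $\varepsilon$ uniformly. Given the data, the signs of the missed sets are still uniform, so the average success probability is at most
$$(1-\tfrac12n^{-1/4})^{\sqrt n/4}\le\exp(-n^{1/4}/8).$$

*Part (c).* Put $h=\lceil1/\beta\rceil\le n$ and $d=\lceil11\log_2n\rceil$. Let $g$ be the $d$-fold circular convolution of the uniform distribution on $\{0,\dots,h-1\}$. For $n/h<|k|\le n/2$,
$$|\widehat g(k)|\le\big(h|\sin(\pi k/n)|\big)^{-d}\le2^{-d}.$$
Let $f$ be the projection of $g$ onto the frequencies $F=\{k:|k|\le n/h\}$. Parseval's identity and $\widehat f(0)=1$ give $\|g-f\|_2\le2^{-d}$ and $\|f\|_2\ge n^{-1/2}$.

Take $A_0=A^f_\varepsilon$. Define $Y$ by the same formula, on the same blocks, with $g$ in place of $f$. Then $\|Y-A_0\|_F\le n^{-10}\|A_0\|_F$.

In $Y$, the sign $\varepsilon_i$ affects only $E_i(hd)$. We have $|F|\le3n/h$, so $m\le3\beta/\nu+1$. Since $\beta h\le2$, (7) gives $Q\le6(2d+4)(3/p_*+2)$. For small $c$, the set $E_i(hd)$ is missed with probability at least $1-pQ\ge1/2$. In that event, for uniform $\varepsilon$, the mean squared error on slice $i$ is at least $\|A_0(i,:,:)\|_F^2$. Sum over $i$, noting that $\|A_0\|_F$ does not depend on $\varepsilon$.

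*Part (d).* With independent uniform signs, put $A_0(i,j,t)=\varepsilon_{ij}\cos(2\pi it/n)$ for $i\le n/2$, and zero otherwise. The $k$th Fourier slice has a single nonzero row, of index $\min(k,n-k)$, whose entries have constant modulus. Hence $A_0\in\mathcal T(1,2)$.

There are more than $n^2/2$ signs, and each vertical ray reveals at most one. At least $n^2/4$ signs therefore remain uniform given everything read. Each multiplies a tube of squared norm at least $n/2$. Both assertions follow. ∎

### 4.5. Error Bound

The next result assumes neither incoherence nor exact low rank.

**Theorem 3.** *Consider a parallel beam with $n\ge2$ and $p\ge C\log n/(\theta n^2)$. Suppose that the entries of $A_0$ lie in $[-\gamma,\gamma]$, and that $Y-A_0$ has independent $\mathcal N(0,\sigma^2)$ entries, independent of $\Omega$. Take $\lambda=Cn\sqrt{(\sigma^2+\gamma^2/\theta)\log n/p}$. With probability at least $1-n^{-6}$,*
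$$\frac{\|A^\lambda-A_0\|_F^2}{n^3}\le\inf_A\left\{\frac{\|A-A_0\|_F^2}{n^3}+C'\Big(\sigma^2+\frac{\gamma^2}\theta\Big)\frac{\operatorname{rank}(A)\log n}{np}\right\}.$$

**Proof.** We use Theorem 1 of [13] for an orthonormal design. It states that if $X^\lambda$ minimises $\|X\|_F^2-2\langle G,X\rangle+\lambda\|X\|_*$ over a convex set and $\lambda\ge2\|G-X_0\|$, then every $X$ in that set satisfies
$$\|X^\lambda-X_0\|_F^2\le\|X-X_0\|_F^2+\Big(\frac{1+\sqrt2}2\Big)^2\lambda^2\operatorname{rank}X.$$
Apply this to the block-circulant matrices, with $X_0=\bar A_0$ and $G=p^{-1}\overline{P_\Omega Y}$. Appendix A.4 verifies the condition on $\lambda$. Finally, use $\|\bar A\|_F^2=n\|A\|_F^2$ and $\operatorname{rank}\bar A\le n\operatorname{rank}(A)$. ∎

## 5. Consequences for OCT Masks

Theorem 2 gives the following orders for the expected number of rays that is necessary and sufficient for exact recovery over $\mathcal T(r,\mu)$.

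| Slopes | Number of rays |
|---|---|
| both bounded below | $\min\{n^2,\ \mu rn\log n\}$ |
| $0<\alpha\le\beta$, with $\beta$ bounded below | $\min\{n^2,\ \alpha^{-1}\mu rn\log n\}$ |
| $\alpha=0$, with $\beta$ bounded below | $n^2$ |
| $\alpha=\beta=0$ | $n^2$ |

A beam tilted in both lateral coordinates thus achieves the rate that Theorem 1 gives for independent voxels. A tilt in one coordinate does not.

This is compatible with the experiments of [1]. Suppose that every Fourier slice separately has leverage scores at most $\mu r/n$. Write each slice as a real $2n\times2n$ matrix and apply Proposition 1 with $\kappa=2$. A union bound shows that $O(\mu rn\log n)$ vertical rays then suffice. A doubly tilted beam keeps this rate when individual frequencies are laterally localised.

The tensors in the proof of Theorem 2(b) satisfy the slice-wise condition. A tilt in only one coordinate can therefore be much worse than no tilt.

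## 6. Conclusions and Perspectives

For low-tubal-rank completion, the cost of acquiring voxels together is controlled by the number of times a path meets a vertical slice. This determines the order of the worst-case sampling threshold for beams bounded away from the vertical.

For nearly vertical beams, gaps remain: a factor of at most $\log^2n$ for stable recovery and at most $1/\Theta$ for noiseless recovery. The constants and the noise amplification in Theorem 1 have not been optimised, and Theorem 3 is not claimed to be minimax.

## Appendix A. Some Technical Results

We use four results of Tropp [14], for finite sums of independent random matrices.

- **Trace bound.** For symmetric summands, $\mathbb E\operatorname{tr}e^{\sum X_m}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_m})$.
- **Bernstein.** Let $S$ be a sum of centred $d_1\times d_2$ matrices of norm at most $b$, and let $v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$. Then $\mathbb P(\|S\|>t)\le(d_1+d_2)\exp(-t^2/(2v+2bt/3))$.
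- **Gaussian series.** The same bound holds with $b=0$ for a linear combination of fixed matrices with independent centred Gaussian coefficients.
- **Chernoff.** If positive semidefinite $d\times d$ summands have norm at most $b$ and their sum has mean $I$, then its least eigenvalue is at most $1/2$ with probability at most $de^{-1/(8b)}$.

If a matrix $G$ has at most $\kappa$ nonzero entries in each row and column, then Cauchy–Schwarz gives
$$GG^\top\preceq\kappa\operatorname{diag}(\|G_i\|^2),\qquad\|G\|\le\kappa\max_{i,j}|G_{ij}|.\tag{A1}$$

### Appendix A.1. The Energy in Large Singular Values

**Lemma A1.** *Let $S$ be a finite sum of independent centred matrices of norm at most $2\tau/a$. Suppose that $\|\mathbb ESS^\top\|$ and $\|\mathbb ES^\top S\|$ are at most $4\tau^2/a$. For $u\ge1/32$, the singular values $\sigma_m$ of $S$ satisfy*
$$\mathbb E\sum_m\sigma_m^2\mathbf 1_{\{\sigma_m>u\tau\}}\le4e^{-c_0au}\,\mathbb E\|S\|_F^2.$$

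**Proof.** Let $\widetilde S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$, $\Gamma=\mathbb E\widetilde S^2$ and $\vartheta=a/(768\tau)$. The trace bound and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give $\mathbb E\operatorname{tr}e^{\vartheta\widetilde S}\le\operatorname{tr}e^{\vartheta^2\Gamma}$.

Subtract the dimension from both sides, as in Minsker [15]. Since $\operatorname{tr}\Gamma=2\mathbb E\|S\|_F^2$ and $e^y-1\le ye^y$,
$$\mathbb E\sum_m(\cosh\vartheta\sigma_m-1)\le\vartheta^2e^{4\vartheta^2\tau^2/a}\,\mathbb E\|S\|_F^2.$$
Comparison of power series gives $\cosh y-1\ge\frac12y^2\cosh(y/3)\ge\frac14y^2e^{y/3}$. The quantity to be bounded is therefore at most
$$4\exp(4\vartheta^2\tau^2/a-\vartheta u\tau/3)\,\mathbb E\|S\|_F^2.$$
The exponent equals $\frac a{768}(\frac1{192}-\frac u3)\le-c_0au$. ∎

### Appendix A.2. Proof of Lemma 1

Put $Z=\Phi x$. From $|x|\le\tau$ we get
$$|Z_{ij}|\le2\tau\sqrt{\nu_i\nu'_j},\qquad\|Z_i\|\le2\tau\sqrt{\nu_i},\qquad\|(Z^\top)_j\|\le2\tau\sqrt{\nu'_j}.$$
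Write
$$\xi=\sum_{s\in J}\sum_R(p_R/H-\delta_{R,s})G^R,\qquad G^R=\frac H{|J|}P_R(Z/\pi).$$
The coefficients have modulus at most $1$ and variance at most $p_R/H$.

By (3), $|G^R_{ij}|\le|Z_{ij}|/(a\kappa(\nu_i+\nu'_j))$. With (A1) and the triangle inequality, this yields
$$\|G^R\|\le\frac\tau a,\qquad\|(G^RV)_i\|\le\frac{2\tau\sqrt{\nu_i}}a.\tag{A2}$$
Next, put
$$v_{ij}=\kappa|J|\sum_R\frac{p_R}H(G^R_{ij})^2=\frac{\kappa HZ_{ij}^2}{|J|\pi_{ij}}\le\frac{Z_{ij}^2}{a(\nu_i+\nu'_j)}.$$
Independence, (A1) and Cauchy–Schwarz give
$$\|\mathbb E\xi\xi^\top\|\le\max_i\sum_jv_{ij}\le\frac{4\tau^2}a,\qquad
\mathbb E\|(\xi V)_i\|^2\le\sum_jv_{ij}\nu'_j\le\frac{\|Z_i\|^2}a.\tag{A3}$$
The transposed versions of (A2) and (A3) hold as well. Part 1 now follows from Bernstein's inequality. Summing over rows gives $\mathbb E\|\xi V\|_F^2\le\|x\|_F^2/a$, and likewise for $\xi^\top U$. This proves part 2.

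For part 3, let $X=\xi V$. Let $\Pi$ be the diagonal projector that deletes the rows with $\|X_i\|>\frac12u\tau\sqrt{\nu_i}$. Let $\Pi'$ project orthogonally away from the right singular vectors of $X$ with singular value above $\frac12u\tau$. Then $|\Pi X\Pi'|\le\frac12u\tau$, and
$$\|X-\Pi X\Pi'\|_F^2\le\|(I-\Pi)X\|_F^2+\|X(I-\Pi')\|_F^2.$$
By (A2) and (A3), Lemma A1 applies to $X$. It also applies to each row $X_i$, with $\tau\sqrt{\nu_i}$ in place of $\tau$. Hence
$$\mathbb E\|X-\Pi X\Pi'\|_F^2\le8a^{-1}e^{-c_0au/2}\|x\|_F^2.$$

Truncate $\xi^\top U$ in the same way, then multiply it by $I-VV^\top$. This does not increase the Frobenius error. It at most doubles the size, because $\|(VV^\top X')_j\|\le\sqrt{\nu'_j}\|X'\|$. The two resulting matrices form $y(u)$, and $2\sqrt8<6$ gives the stated bound. ∎

### Appendix A.3. Injectivity on the Tangent Space

**Lemma A2.** *For large $B$, inequality (5) holds with probability at least $1-\frac14N^{-3}$.*

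**Proof.** For $Z\in T$, put $(X,X')=\Psi Z$. Then $\|X\|_F^2+\|X'\|_F^2=\|Z\|_F^2$ and
$$Z_{ij}^2\le(\nu_i+\nu'_j)(\|X_i\|^2+\|X'_j\|^2).$$
By (3), $\sum_{(i,j)\in R}Z_{ij}^2/\pi_{ij}\le\|Z\|_F^2/(BH)$ for every $R$.

Let $m_{ij}=\sum_s\sum_{R\ni(i,j)}\delta_{R,s}$, which has mean $\pi_{ij}$. Chernoff's inequality on $T$ shows that, outside an event of probability $N^2e^{-BH/8}$,
$$\sum_{i,j}\frac{m_{ij}}{\pi_{ij}}Z_{ij}^2\ge\tfrac12\|Z\|_F^2\quad\text{for all }Z\in T.$$

Also $\mathbb Ee^{m_{ij}}\le e^{2\pi_{ij}}$. Outside an event of probability $N^2e^{-BH}$, every $m_{ij}$ is therefore at most $2\pi_{ij}+BH$. Since $\pi_{ij}\ge2BH/N$, this gives $m_{ij}/\pi_{ij}\le2N$. As $m_{ij}=0$ off $\Omega$, inequality (5) follows. ∎

### Appendix A.4. Control of the Stochastic Error in Theorem 3

Let $\kappa=2/\theta$, and let $\delta_R$ indicate that the ray $R$ is acquired. Then
$$p^{-1}\overline{P_\Omega Y}-\bar A_0=\sum_R(\delta_R/p-1)\overline{P_RA_0}+p^{-1}\overline{P_\Omega(Y-A_0)}.$$
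Each of the three estimates below holds with probability at least $1-\frac13n^{-6}$, for suitable constants.

By (A1), the first sum has terms of norm at most $\kappa\gamma/p$ and variance parameter at most $\kappa n^2\gamma^2/p$. Since $pn^2\ge\kappa\log n$, Bernstein's inequality bounds its norm by $C'n\gamma\sqrt{\kappa\log n/p}$.

The number of observed voxels in a slice $(i,:,:)$ or $(:,j,:)$ is a sum of independent variables in $[0,\kappa]$ with mean $pn^2$. By the scalar Chernoff bound, all these numbers are at most $2pn^2$.

Given such an $\Omega$, the second term is a Gaussian series with variance parameter at most $2\sigma^2n^2/p$. Its norm is at most $C'n\sigma\sqrt{\log n/p}$. The sum of the two norm bounds is at most $\lambda/2$ when $C$ is large. ∎
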